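\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=30truemm,bottom=30truemm,left=25truemm,right=25truemm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\p}{\partial}
\newcommand{\al}{\alpha}
\newcommand{\ep}{\epsilon}
\newcommand{\lam}{\lambda}
\newcommand{\mbbh}{\mathbb{H}}
\newcommand{\mbbm}{\mathbb{M}}
\newcommand{\mbbr}{\mathbb{R}}
\newcommand{\tz}{\theta_{0}}
\newcommand{\tes}{\hat{\theta}_{n}}
\newcommand{\cil}{\xrightarrow{\mathcal{L}}}

\title{A pathwise proof of moment convergence in regularized estimation under multiple and mixed-rates asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
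For regularized $M$-estimators whose components converge at different rates, Masuda and Shimizu (2017) obtained a uniform tail-probability estimate of every polynomial order, and hence convergence of moments, by two successive applications of the large deviation theory of Yoshida (2011). We derive their theorem from Markov's inequality and one deterministic lemma, which is proved by Taylor's formula. The lemma shows that the rescaled contrast lies above a fixed paraboloid lowered by a random amount with bounded moments. Neither a large deviation theorem nor a plug-in step is used. The original conditions on the Hessians, on the mixed derivatives, and on the overall size of the regularization terms turn out to be unnecessary.
\end{abstract}

\section{Introduction}

The subject of this paper is the moment convergence of regularized $M$-estimators with several rates of convergence. We first recall the problem. Let $\tes$ minimize a random contrast function $\mbbh_{n}$, let $\tz$ be the value to be estimated, and let $A_{n}\to0$ be a diagonal rate matrix. The scaled estimator $\hat{w}_{n}:=A_{n}^{-1}(\tes-\tz)$ then minimizes the random field
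\begin{align}
\mbbm_{n}(w):=\mbbh_{n}(\tz+A_{n}w)-\mbbh_{n}(\tz).
\label{field}
\end{align}
To evaluate biases, prediction errors or information criteria, one needs the moments of $\hat{w}_{n}$ to converge along with its distribution. This is guaranteed by the polynomial type large deviation inequality (PLDI)
\begin{align}
\sup_{r>0}\sup_{n}r^{L}P(|\hat{w}_{n}|\ge r)<\infty,\qquad L>0.
\label{pldi}
\end{align}
Continuing the program of \cite{IbrHas81}, Yoshida \cite{Yos11} gave general sufficient conditions for \eqref{pldi} when $\mbbm_{n}$ is locally asymptotically quadratic.

\medskip

A sparse regularization term may destroy this structure and produce a field of mixed-rates type \cite{Rad08}. The main result of Masuda and Shimizu \cite[Theorem 3.20]{MasShi17} is that \eqref{pldi} nevertheless holds, without convexity of $\mbbh_{n}$, for a parameter $\theta=(\al,\beta)$ with two rates. Their proof verifies the hypotheses of \cite[Theorem 1]{Yos11} twice: first for $\al$, uniformly in $\beta$, and then for $\beta$, with $\hat{\al}_{n}$ plugged in. Each step involves a remainder estimate on annuli and a choice of interdependent exponents, and the second step relies on moment bounds from the first.

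Later treatments rest on the same theorem. The simplified theory of \cite{Yos21} is deduced from \cite[Theorem 1]{Yos11} and handles different rates stepwise. In \cite{KinYos19}, a PLDI for the unregularized field is taken as a hypothesis and transferred to the regularized one. There are also routes to moment convergence under other hypotheses. The method of \cite{Nis10} starts from a maximal inequality, and \cite{ChaIng11} and \cite{Ngu26} argue directly for stochastic regression and for diffusions, respectively. Closest to us in aim is \cite[Theorem 2.2]{NegNis12}, which treats several rates at once by H\"older's and Minkowski's inequalities. However, it concerns approximate roots of a smooth estimating equation whose limiting derivative is non-degenerate on the whole parameter space, so it does not cover the setting of \cite{MasShi17}.

Our contribution is a short self-contained proof of \cite[Theorem 3.20]{MasShi17}. We show that, almost surely and for all $w$ in the domain of $\mbbm_{n}$,
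\begin{align}
\mbbm_{n}(w)\ge\frac{c}{2}|w|^{2}-Z_{n},
\label{minorant}
\end{align}
where $c>0$ is a constant and every moment of $Z_{n}\ge0$ is bounded in $n$. Since $\mbbm_{n}(\hat{w}_{n})\le0$, this gives $|\hat{w}_{n}|^{2}\le2Z_{n}/c$, and \eqref{pldi} follows by Markov's inequality. Bounds of the form \eqref{minorant} can be added, so each block of the parameter is treated at its own rate and no estimator has to be plugged in.

Several ingredients are borrowed. Splitting the parameter space at a radius equal to a power of the rate is the device of \cite{Yos11}. Accepting a crude bound on a rare event is classical; see for instance \cite[Theorem 2.2]{ChaIng11}. The lower bound for the regularization terms is the one used in \cite{MasShi17} and \cite{KinYos19}. The step that removes the Hessian conditions is a one-sided form of Landau's interpolation between a function and a higher derivative \cite{Lan14}.

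\medskip

Section \ref{sec_setup} fixes the model. The lemma is proved in Section \ref{sec_lemma} and the theorem in Section \ref{sec_tail}, and some by-products are collected in Section \ref{sec_disc}. Appendix \ref{sec_app} lists the hypotheses of \cite{MasShi17} and checks that they imply ours.

\section{Setup}\label{sec_setup}

We work in the model of \cite{MasShi17}, on a probability space $(\Omega,\mathcal{F},P)$. The parameter $\theta=(\al,\beta)$ ranges over a bounded open convex set $\Theta=\Theta_{\al}\times\Theta_{\beta}\subset\mbbr^{p}\times\mbbr^{q}$, which contains $\tz=(\al_{0},\beta_{0})$. The estimator $\tes=(\hat{\al}_{n},\hat{\beta}_{n})$ is any measurable minimizer over $\overline{\Theta}$, assumed to exist, of
\begin{align}
\mbbh_{n}(\theta)=M_{n}(\theta)+\overline{R}_{n}(\theta),\qquad
\overline{R}_{n}(\theta)=\sum_{k=1}^{p}\lam^{a}_{n,k}R^{a}(\al_{k})+\sum_{l=1}^{q}\lam^{b}_{n,l}R^{b}(\beta_{l}),
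\nonumber
\end{align}
where:
\begin{itemize}
\item the random function $M_{n}$ is a.s.\ of class $\mathcal{C}^{3}$ on $\Theta$, and its values on $\p\Theta$ are as usual given by continuous extension;
\item the weights $\lam^{a}_{n,k}$ and $\lam^{b}_{n,l}$ are non-negative random variables;
\item each $R\in\{R^{a},R^{b}\}$ is a nonrandom function $\mbbr\to[0,\infty)$ with $R(0)=0$ and
\begin{align}
\sup_{|x|\le K,\ x\ne x_{0}}\frac{|R(x)-R(x_{0})|}{|x-x_{0}|}<\infty\qquad\text{for all $x_{0}\ne0$ and $K>0$.}
\label{lip}
\end{align}
\end{itemize}

The rates are positive nonrandom sequences $s_{n}\to0$ and $t_{n}\to0$, and $A_{n}=\mathrm{diag}(s_{n}I_{p},t_{n}I_{q})$. Throughout, $\theta\in\overline{\Theta}$ and $w=(u,v)$ are linked by
\begin{align}
\al=\al_{0}+s_{n}u,\qquad \beta=\beta_{0}+t_{n}v.
\nonumber
\end{align}
In particular, $\hat{w}_{n}=(\hat{u}_{n},\hat{v}_{n})$ comprises all components of the scaled estimator, whether or not their true values are zero. We decompose the increment of $M_{n}$ as
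\begin{align}
M_{n}(\theta)-M_{n}(\tz)=F^{a}_{n}(\al,\beta)+F^{b}_{n}(\beta),
\label{split}
\end{align}
where
\begin{align}
F^{a}_{n}(\al,\beta):=M_{n}(\al,\beta)-M_{n}(\al_{0},\beta),\qquad
F^{b}_{n}(\beta):=M_{n}(\al_{0},\beta)-M_{n}(\al_{0},\beta_{0}).
\nonumber
\end{align}

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $T[e,\dots,e]$ for the value of a multilinear form, and $[x]_{+}:=\max(x,0)$. A sequence of random variables $(X_{n})$ is called \emph{moment-bounded} if $\sup_{n}E[|X_{n}|^{K}]<\infty$ for every $K>0$. This property is preserved by finite sums, finite maxima and positive powers.

\section{Asymptotics}

\subsection{Quadratic lower bound}\label{sec_lemma}

A uniform law of large numbers bounds the rescaled contrast from below by a paraboloid, but with an error that may diverge as the rate $\ep$ tends to zero. The following deterministic lemma replaces this error by one that does not depend on $\ep$.

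\begin{lem}\label{lem}
Let $0<c\le1\le B$, $m\ge2$ and $\ep>0$, and let $D\subset\mbbr^{d}$ be an open convex set containing $\{|x|\le c\}$. Suppose that $F\in\mathcal{C}^{3}(D)$ satisfies $F(0)=0$ and, for all $x\in D$,
\begin{align}
\ep^{2}F(x)\ge4c|x|^{2}-B\ep^{3/m},\qquad \ep|\p F(0)|\le B,\qquad \ep^{2}|\p^{3}F(x)|\le B.
\label{lem_hyp}
\end{align}
Then, whenever $\ep u\in D$,
\begin{align}
F(\ep u)\ge c|u|^{2}-B|u|-(B/c)^{2m-2}.
\nonumber
\end{align}
\end{lem}

\begin{proof}
Put $\rho:=\ep^{1/m}$. If $B\rho\ge c$, then $\rho^{-1}\le B/c$, and the first inequality in \eqref{lem_hyp} already gives
\begin{align}
F(\ep u)\ge4c|u|^{2}-B\rho^{-(2m-3)}\ge4c|u|^{2}-(B/c)^{2m-2}.
\nonumber
\end{align}

Suppose now that $B\rho<c$. Then $\rho<c\le1$, so that $\ep\le\rho^{2}$ and $\{|x|\le\rho\}\subset D$. Fix a unit vector $e$. For $r>0$ with $re\in D$, Taylor's formula reads
\begin{align}
Q(r):=\frac{\ep^{2}}{r^{2}}\big\{F(re)-r\,\p F(0)[e]\big\}
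=\int_{0}^{1}(1-\tau)\,\ep^{2}\p^{2}F(\tau re)[e,e]\,d\tau.
\label{Q}
\end{align}
For $r\ge\rho$, the first two inequalities in \eqref{lem_hyp} yield
\begin{align}
Q(r)\ge4c-\frac{B\rho^{3}}{r^{2}}-\frac{B\ep}{r}\ge4c-2B\rho.
\nonumber
\end{align}
The third inequality and the integral in \eqref{Q} show that $|Q'|\le B$. Hence, for $r<\rho$,
\begin{align}
Q(r)\ge Q(\rho)-B\rho\ge4c-3B\rho.
\nonumber
\end{align}
In both ranges $Q(r)\ge c$. Taking $re=\ep u$ we obtain $F(\ep u)\ge c|u|^{2}+\ep\,\p F(0)[u]\ge c|u|^{2}-B|u|$, which is also true for $u=0$.
\end{proof}

\begin{rem}
In the case $B\rho<c$, letting $r\to0$ gives $\ep^{2}\p^{2}F(0)[e,e]\ge2c$. Positivity of the Hessian is thus a consequence of \eqref{lem_hyp}, which is why we need not assume it.
\end{rem}

\subsection{Uniform tail-probability estimate}\label{sec_tail}

Our conditions on $M_{n}$ are the three inequalities \eqref{lem_hyp} for each term of \eqref{split}, with a random $B$.

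\begin{assum}\label{ass_M}
For some constants $\chi,\delta>0$, the following six sequences are moment-bounded:
\begin{enumerate}
\item $\displaystyle s_{n}^{-\delta}\sup_{\theta\in\Theta}\big[\chi|\al-\al_{0}|^{2}-s_{n}^{2}F^{a}_{n}(\al,\beta)\big]_{+}$ \ and \
$\displaystyle t_{n}^{-\delta}\sup_{\beta\in\Theta_{\beta}}\big[\chi|\beta-\beta_{0}|^{2}-t_{n}^{2}F^{b}_{n}(\beta)\big]_{+}$;
\item $\displaystyle \sup_{\beta\in\Theta_{\beta}}|s_{n}\p_{\al}M_{n}(\al_{0},\beta)|$ \ and \ $|t_{n}\p_{\beta}M_{n}(\tz)|$;
\item $\displaystyle \sup_{\theta\in\Theta}|s_{n}^{2}\p_{\al}^{3}M_{n}(\theta)|$ \ and \
$\displaystyle \sup_{\beta\in\Theta_{\beta}}|t_{n}^{2}\p_{\beta}^{3}M_{n}(\al_{0},\beta)|$.
\end{enumerate}
\end{assum}

Among the weights, only those attached to non-zero parameters are restricted.

\begin{assum}\label{ass_R}
The sequence
\begin{align}
\Lambda_{n}:=\sum_{k:\,\al_{0,k}\ne0}s_{n}\lam^{a}_{n,k}+\sum_{l:\,\beta_{0,l}\ne0}t_{n}\lam^{b}_{n,l}
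\nonumber
\end{align}
is moment-bounded.
\end{assum}

Both assumptions are immediate from the hypotheses of \cite[Theorem 3.20]{MasShi17} (see Appendix \ref{sec_app}), so the next statement contains that theorem.

\begin{thm}\label{thm}
Let Assumptions \ref{ass_M} and \ref{ass_R} hold.
\begin{enumerate}
\item There are a constant $c>0$ and a moment-bounded sequence $Z_{n}\ge0$ such that, almost surely, \eqref{minorant} holds for all $w$ with $\tz+A_{n}w\in\overline{\Theta}$.
\item The sequence $(|\hat{w}_{n}|)$ is moment-bounded, and \eqref{pldi} holds for every $L>0$.
\item If moreover $\hat{w}_{n}\cil\hat{w}_{0}$ for some random vector $\hat{w}_{0}$, then
\begin{align}
E[f(\hat{w}_{n})]\to E[f(\hat{w}_{0})]
\nonumber
\end{align}
for every continuous $f:\mbbr^{p+q}\to\mbbr$ of at most polynomial growth.
\end{enumerate}
\end{thm}

\begin{proof}
We begin with the regularization term. A coordinate whose true value is zero makes a non-negative contribution to $\overline{R}_{n}(\theta)-\overline{R}_{n}(\tz)$, and \eqref{lip} applies to every other coordinate. As $\Theta$ is bounded, there is a constant $C$ such that
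\begin{align}
\overline{R}_{n}(\theta)-\overline{R}_{n}(\tz)\ge-C\Lambda_{n}(|u|+|v|),\qquad\theta\in\overline{\Theta}.
\label{bound_R}
\end{align}

Since $(s_{n})$ and $(t_{n})$ are bounded, Assumption \ref{ass_M} remains true when $\delta$ is decreased, and we may take $\delta=3/m$ with $m\ge2$. Choose $c\in(0,1]$ so small that $4c\le\chi$ and $\{|\theta-\tz|\le c\}\subset\Theta$. Let $B_{n}$ be the maximum of $1$, $C\Lambda_{n}$ and the six variables in Assumption \ref{ass_M}. Then $(B_{n})$ is moment-bounded.

Fix $\omega$ outside a null set. Lemma \ref{lem} with $B=B_{n}$ applies to $F^{a}_{n}(\al_{0}+\cdot\,,\beta)$ with $\ep=s_{n}$, for each $\beta\in\Theta_{\beta}$, and to $F^{b}_{n}(\beta_{0}+\cdot)$ with $\ep=t_{n}$. Adding the two bounds according to \eqref{split}, we get
\begin{align}
M_{n}(\theta)-M_{n}(\tz)\ge c|w|^{2}-B_{n}(|u|+|v|)-2(B_{n}/c)^{2m-2}
\label{bound_M}
\end{align}
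on $\Theta$, and by continuity on $\overline{\Theta}$. Now add \eqref{bound_R} and \eqref{bound_M}, and use
\begin{align}
2B_{n}(|u|+|v|)\le\frac{c}{2}|w|^{2}+\frac{4B_{n}^{2}}{c}\le\frac{c}{2}|w|^{2}+4(B_{n}/c)^{2m-2}.
\nonumber
\end{align}
This proves the first claim, with $Z_{n}:=6(B_{n}/c)^{2m-2}$.

Since $\mbbm_{n}(\hat{w}_{n})\le\mbbm_{n}(0)=0$, it follows that
\begin{align}
|\hat{w}_{n}|\le\sqrt{12/c}\,(B_{n}/c)^{m-1}\qquad\text{a.s.}
\label{bound_w}
\end{align}
Hence $(|\hat{w}_{n}|)$ is moment-bounded, and $r^{L}P(|\hat{w}_{n}|\ge r)\le E[|\hat{w}_{n}|^{L}]$ gives \eqref{pldi}.

For the third claim, $f(\hat{w}_{n})\cil f(\hat{w}_{0})$ by continuity of $f$. The sequence $(f(\hat{w}_{n}))$ is bounded in $L^{2}$, and so is uniformly integrable. Weak convergence together with uniform integrability implies that the limit is integrable and that the means converge \cite[Theorem 3.5]{Bil99}.
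\end{proof}

\subsection{Discussion}\label{sec_disc}

\subsubsection{By-products of the proof}

The following can be read off from the argument above.
\begin{itemize}
\item \textit{Tail of the random field.} By \eqref{minorant}, the inequality $\inf_{|w|\ge r}\mbbm_{n}(w)\le cr^{2}/4$ forces $Z_{n}\ge cr^{2}/4$. The latter event has probability $O(r^{-L})$ uniformly in $n$, for every $L>0$. This is a PLDI for the field \eqref{field} itself, jointly in $(u,v)$.
\item \textit{Finitely many moments.} By \eqref{bound_w}, the estimate \eqref{pldi} for one given $L$ requires only $\sup_{n}E[B_{n}^{(m-1)L}]<\infty$, where $m=\max(2,3/\delta)$.
\item \textit{Approximate minimizers.} Theorem \ref{thm} holds for any $\overline{\Theta}$-valued estimator such that $[\mbbh_{n}(\tes)-\mbbh_{n}(\tz)]_{+}$ is moment-bounded, because this quantity is merely added to $Z_{n}$ in the bound for $c|\hat{w}_{n}|^{2}/2$.
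\end{itemize}

\subsubsection{Adaptive choice of weights}

The weights of the zero parameters may be arbitrarily large, which makes data-driven weights easy to handle. Let $\tilde{\theta}_{n}=(\tilde{\al}_{n},\tilde{\beta}_{n})$ be a measurable minimizer of $M_{n}$ over $\overline{\Theta}$, and put $\tilde{w}_{n}:=A_{n}^{-1}(\tilde{\theta}_{n}-\tz)$. In the manner of \cite[Section 3.3.1]{MasShi17}, set
\begin{align}
\lam^{a}_{n,k}=\frac{l^{a}_{n}}{(|\tilde{\al}_{n,k}|\vee s_{n})^{\gamma}},\qquad
\lam^{b}_{n,l}=\frac{l^{b}_{n}}{(|\tilde{\beta}_{n,l}|\vee t_{n})^{\gamma}},
\label{weights}
\end{align}
where $l^{a}_{n},l^{b}_{n}\ge0$ are nonrandom and $\gamma>0$ is arbitrary.

\begin{cor}
If Assumption \ref{ass_M} holds and $\sup_{n}(s_{n}l^{a}_{n}+t_{n}l^{b}_{n})<\infty$, then the conclusions of Theorem \ref{thm} hold for the weights \eqref{weights}.
\end{cor}

\begin{proof}
Theorem \ref{thm} with all weights equal to zero shows that $(|\tilde{w}_{n}|)$ is moment-bounded. Since $|\al_{0,k}|\le(|\tilde{\al}_{n,k}|\vee s_{n})(1+|\tilde{w}_{n}|)$, we have
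\begin{align}
s_{n}\lam^{a}_{n,k}\le s_{n}l^{a}_{n}\,|\al_{0,k}|^{-\gamma}(1+|\tilde{w}_{n}|)^{\gamma}\qquad\text{if $\al_{0,k}\ne0$.}
\nonumber
\end{align}
The same estimate applies to $\beta$, so Assumption \ref{ass_R} is satisfied.
\end{proof}

\appendix
\section{The original hypotheses}\label{sec_app}

The theorem of \cite{MasShi17} asserts \eqref{pldi} and the third claim of Theorem \ref{thm} under Assumptions 3.18 and 3.19 of that paper. In our notation, these require the following sequences to be moment-bounded.
\begin{itemize}
\item[{[C1]}] $s_{n}^{-2\delta_{1}^{a}}\sup_{\theta}|s_{n}^{2}F^{a}_{n}(\al,\beta)-\widetilde{M}^{a}_{0}(\al)|$ and
$t_{n}^{-2\delta_{1}^{b}}\sup_{\beta}|t_{n}^{2}F^{b}_{n}(\beta)-\widetilde{M}^{b}_{0}(\beta)|$.
Here $\widetilde{M}^{a}_{0}(\al)\ge\chi^{a}|\al-\al_{0}|^{2}$ and $\widetilde{M}^{b}_{0}(\beta)\ge\chi^{b}|\beta-\beta_{0}|^{2}$ are nonrandom functions, and $\delta_{1}^{a},\delta_{1}^{b},\chi^{a},\chi^{b}$ are positive constants.

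\item[{[C2]}] $s_{n}^{-2\delta_{2}^{a}}\sup_{\beta}|s_{n}^{2}\p_{\al}^{2}M_{n}(\al_{0},\beta)-C_{0}(\beta)|$, \
$t_{n}^{-2\delta_{2}^{b}}|t_{n}^{2}\p_{\beta}^{2}M_{n}(\tz)-C_{0}|$ \ and\\
$\sup_{\al}|s_{n}t_{n}^{2(1-\delta_{2}^{b})}\p_{\al}\p_{\beta}^{2}M_{n}(\al,\beta_{0})|$.
Here $\delta_{2}^{a},\delta_{2}^{b}\in(0,1/2]$, and the nonrandom matrices $C_{0}(\beta)$ and $C_{0}$ are positive definite, uniformly in $\beta$.

\item[{[C3]}] $\sup_{\beta}|s_{n}\p_{\al}M_{n}(\al_{0},\beta)|$, \ $|t_{n}\p_{\beta}M_{n}(\tz)|$, \
$\sup_{\theta}|s_{n}^{2}\p_{\al}^{3}M_{n}(\theta)|$, \ $\sup_{\theta}|t_{n}^{2}\p_{\beta}^{3}M_{n}(\theta)|$ \ and\\
$\sup_{\al}|s_{n}t_{n}\p_{\al}\p_{\beta}M_{n}(\al,\beta_{0})|$.

\item[{[C4]}] $s_{n}^{1+2\nu^{a}}\sup_{\al}\sum_{k}\lam^{a}_{n,k}R^{a}(\al_{k})$ and
$t_{n}^{1+2\nu^{b}}\sup_{\beta}\sum_{l}\lam^{b}_{n,l}R^{b}(\beta_{l})$, for some constants $\nu^{a},\nu^{b}\in(0,1/2)$.

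\item[{[C5]}] $s_{n}\lam^{a}_{n,k}$ for each $k$ with $\al_{0,k}\ne0$, and $t_{n}\lam^{b}_{n,l}$ for each $l$ with $\beta_{0,l}\ne0$.
\end{itemize}

Take $\chi:=\min(\chi^{a},\chi^{b})$ and $\delta:=2\min(\delta_{1}^{a},\delta_{1}^{b})$. Then
\begin{align}
\big[\chi|\al-\al_{0}|^{2}-s_{n}^{2}F^{a}_{n}(\al,\beta)\big]_{+}\le\big|s_{n}^{2}F^{a}_{n}(\al,\beta)-\widetilde{M}^{a}_{0}(\al)\big|,
\nonumber
\end{align}
and likewise for $\beta$. As the rates are bounded, [C1] gives the first item of Assumption \ref{ass_M}. The other two items are contained in [C3], and [C5] is Assumption \ref{ass_R}. In \cite{MasShi17} the Lipschitz condition is stated jointly for the pair $(R^{a},R^{b})$; holding one argument at its base point gives \eqref{lip}.

We have made no use of [C2], of [C4], of the last sequence in [C3], or of the relation $s_{n}=o(t_{n})$ assumed in \cite{MasShi17}.

\end{document}
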